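\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\bbE{\mathbb E}
\def\bbR{\mathbb R}
\def\bbZ{\mathbb Z}
\def\bbC{\mathbb C}
\def\id{{\rm Id}}

\begin{document}
\title{Determinantal Random Point Fields with Measurable Kernels: Existence and Uniqueness under an $L^p$ Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Macchi--Soshnikov theorem states that a Hermitian locally trace class operator $K$ defines a determinantal random point field exactly when $0\le K\le 1$, and that the field is unique. We extend both parts to every Borel kernel for which either $K(x,y)$ or $K(x,y)K(y,x)$ is locally in $L^p$ for some $p>1$. The kernel need not be symmetric or continuous, and need not define an operator. In particular, a determinantal field whose two-point function is locally in $L^p$, $p>1$, is determined by its correlation functions, however fast they grow. The first section contains the statements. In the second we prove the main step: under our assumption the kernel of a field is, outside a set of small measure, equivalent to a kernel with a Fredholm theory. In the third section we deduce uniqueness and an existence criterion in terms of the eigenvalues of Palm kernels. The last section gives examples. One is covered by our theorem but violates Lenard's uniqueness condition on every interval. Another shows that the main step and the existence criterion fail for $p=1$.
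\end{abstract}

\section{Definitions and Main Results}

The one-particle space $E$ is a locally compact second countable Hausdorff space with a Radon measure $\mu$, for example $\bbR^d$ or $\bbZ^d$. We write $dx$ for $\mu(dx)$ and call relatively compact sets bounded. A random point field is a probability measure on the locally finite configurations $\xi=(x_i)$ in $E$. The number of particles in $B$ is denoted by $\#_B$.

\begin{definition}
Locally integrable functions $\rho_n$ on $E^n$, $n\ge1$, are the correlation functions of a field if, for all Borel $f\ge0$,
\begin{equation}
\bbE\sum_{i_1,\dots,i_n\ {\rm distinct}}f(x_{i_1},\dots,x_{i_n})=\int_{E^n}f\rho_n .
\end{equation}
We put $\rho_0=1$.
\end{definition}

In general the $\rho_n$ do not determine the field, even when each of them is constant. A Poisson field on $[0,1]$ with random intensity $\Lambda$ has $\rho_n=\bbE\Lambda^n$, and different laws of $\Lambda$ can have the same moments. The usual sufficient condition for uniqueness is Lenard's ([Le], [So, (1.6$'$)]):
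\begin{equation}\label{lenard}
\sum_{n\ge1}\Bigl(\frac1{n!}\int_{B^n}\rho_n\Bigr)^{-1/n}=\infty\qquad\text{for all bounded Borel }B.
\end{equation}

\begin{definition}
A kernel is any Borel function $K:E\times E\to\bbC$. Its values on the diagonal are part of the data. Its minors are the functions
\begin{equation}\label{minors}
\rho_n(x_1,\dots,x_n)=\det\bigl(K(x_i,x_j)\bigr)_{1\le i,j\le n}.
\end{equation}
The kernel defines a (determinantal) field if its minors are the correlation functions of that field. Two kernels are equivalent on $B$ if their minors agree a.e.\ on $B^n$ for every $n$.
\end{definition}

\begin{theorem}[Macchi {[Ma]}, Soshnikov {[So, Theorem 3]}]\label{MS}
Let $K$ be a Hermitian locally trace class operator on $L^2(E)$, with kernel chosen so that its diagonal computes the local traces. Then $K$ defines a field precisely when $0\le K\le1$, and this field is unique.
\end{theorem}

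See also Shirai and Takahashi [ST]. The theorem has since been extended to several non-Hermitian classes. Lytvynov [Ly] found the criterion for $J$-Hermitian kernels whose diagonal blocks are locally trace class and whose off-diagonal blocks are locally Hilbert--Schmidt. Maunoury [Mau, Theorems 4, 5] treated all locally trace class kernels. His criterion is the non-negativity of the minors of the resolvent kernels $K_B(\id-tK_B)^{-1}$, where $K_B=\chi_BK\chi_B$. Poinas [Po] gave criteria on finite sets through $P_0$-matrices.

In all these results the kernel is locally Hilbert--Schmidt by assumption. The series $\sum_n\frac{z^n}{n!}\int_{B^n}\rho_n$ is then entire, and uniqueness follows from \eqref{lenard}. Formula \eqref{minors} itself requires no such assumption, and there are determinantal fields with bounded correlation functions for which \eqref{lenard} fails on every open set (\S4.2). We shall assume only the condition below. An \emph{exhaustion} is an increasing sequence of bounded Borel sets whose union has full measure in $E$.

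\medskip
\noindent{\bf Integrability Condition.} There are an exhaustion $\{W_k\}$ and numbers $p_k>1$ such that, for each $k$, at least one of the functions $K(x,y)$ and $K(x,y)K(y,x)$ belongs to $L^{p_k}(W_k\times W_k)$.
\medskip

Since $K(x,y)K(y,x)=\rho_1(x)\rho_1(y)-\rho_2(x,y)$, the same condition with $p_k=1$ holds for the kernel of every determinantal field.

\begin{definition}
A bounded Borel set $B$ is \emph{tame} if $K$ is equivalent on $B$ to a kernel $H$ such that, for some $q\in(1,\infty)$,
\begin{equation}\label{tame}
\sup_{x\in B}\Bigl(|H(x,x)|+\int_B\bigl(|H(x,y)|^q+|H(y,x)|^q\bigr)\,dy\Bigr)<\infty .
\end{equation}
We call $H$ a \emph{model} of $K$ on $B$.
\end{definition}

\begin{definition}\label{palm}
Let $H$ be a model on $B$, and let $s=(x_1,\dots,x_n)\in B^n$ be such that the matrix $H[s]=(H(x_i,x_j))$ is invertible. The Palm kernel (cf.\ [ST]) is
\begin{equation}
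H^s(x,y)=H(x,y)-\sum_{i,j=1}^nH(x,x_i)\,(H[s]^{-1})_{ij}\,H(x_j,y).
\end{equation}
For $n=0$ it is $H$. A number $\lambda\ne0$ is an eigenvalue of $H^s$ if $\int_BH^s(x,y)f(y)\,dy=\lambda f(x)$ a.e.\ for some non-zero $f\in L^1(B)$ with all $H(x_j,\cdot)f$ integrable.
\end{definition}

Our main result is the following.

\begin{theorem}\label{main}
A kernel $K$ satisfying the Integrability Condition defines a determinantal random point field if and only if the following two conditions hold.
\begin{enumerate}
\item[a)] The minors $\rho_n$ are locally integrable and a.e.\ non-negative, and $\rho_{n+1}(s,y)=0$ for a.e.\ $(s,y)$ such that $\rho_n(s)=0$.
\item[b)] There is an exhaustion by tame sets $B_k$, with models $H_k$, such that for all $k$, all $n\ge0$ and a.e.\ $s\in B_k^n$ with $\rho_n(s)>0$, the Palm kernel $H_k^s$ has no eigenvalue in $(1,\infty)$.
\end{enumerate}
In that case exactly one random point field has the correlation functions \eqref{minors}. Moreover, on every tame set $B$ the eigenvalue condition holds for every model, and $\bbE z^{\#_B}<\infty$ for all $z>0$.
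\end{theorem}

The uniqueness statement has a consequence whose hypothesis does not involve the kernel.

\begin{corollary}\label{unique}
Let $P$ be a determinantal field with an arbitrary Borel kernel. Suppose that $\rho_2\in L^p_{\rm loc}(E^2)$ for some $p>1$, or that $\rho_2(x,y)\le C\rho_1(x)\rho_1(y)$ a.e.\ for some constant $C$. Then no other random point field has the same correlation functions as $P$.
\end{corollary}

Indeed, in both cases $K(x,y)K(y,x)$ is in some $L^p$, $p>1$, on every bounded set where $K(x,x)$ is bounded.

The main difficulty in Theorem \ref{main} is to show that tame sets exist. A bound on $K(x,y)K(y,x)$ says nothing directly about $K$ or about its longer cyclic products.

\begin{theorem}\label{local}
Let $W$ be a bounded Borel set and $p>1$. Suppose that either
\begin{enumerate}
\item[(i)] $K\in L^p(W\times W)$, or
\item[(ii)] $K$ defines a field and $K(x,y)K(y,x)\in L^p(W\times W)$.
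\end{enumerate}
Then for every $\epsilon>0$ there is a tame set $B\subset W$ with $\mu(W\setminus B)<\epsilon$. A model on $B$ is obtained by replacing some values of $K$ by zero.
\end{theorem}

The range $p>1$ cannot be enlarged.

\begin{theorem}\label{sharp}
There is a determinantal field on $[0,1)$ with Lebesgue measure such that $K(x,y)$ and $K(x,y)K(y,x)$ are integrable, but $\bbE z^{\#_B}=\infty$ for every $z>1$ and every Borel set $B$ of positive measure. For this kernel no set of positive measure is tame.
\end{theorem}

\begin{remark}
Theorem \ref{main} contains Theorem \ref{MS}, with a) and b) in the roles of $K\ge0$ and $K\le1$. A locally trace class kernel is locally in $L^2$. If it is Hermitian, a) gives $\det(\id+zK_B)>0$ for $z>0$, so $K\ge0$. Conversely, if $K\ge0$, its minors are Gram determinants and a) holds. Bounded sets on which $K(x,x)$ is bounded are then tame with $H=K$. On such sets $0\le K^s\le K$, so b) reduces to $K\le1$.
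\end{remark}

\begin{remark}
The kernels in [Ly], [Mau] and [Po] all satisfy the Integrability Condition. Once a tame set is given, the eigenvalue condition expresses the non-negativity of the Janossy densities, which is also the principle behind [Ma], [So] and [Mau]. What allows us to go beyond these works is part (ii) of Theorem \ref{local}.
\end{remark}

\begin{remark}
By Theorem \ref{sharp}, both Theorem \ref{local} and the necessity of b) fail for $p=1$. We do not know whether uniqueness can fail for $p=1$.
\end{remark}

Theorem \ref{local} is proved in \S2. In \S3 we prove Theorem \ref{main} and derive a criterion for convergence. The examples, including the proof of Theorem \ref{sharp}, are in \S4. The letter $C$ denotes finite constants that may change from line to line, and $p'$ is the exponent conjugate to $p$.

\section{Localization of Measurable Kernels}

In this section $W$ is a bounded Borel set. For a kernel $A\ge0$ on $W$ we define the iterated kernels $A_1=A$ and $A_{n+1}(x,y)=\int_WA(x,z)A_n(z,y)\,dz$, with values in $[0,\infty]$. For $A=|K|$ we shall bound $A(x,y)A_n(y,x)$ from above and $\sum_nA_n(y,x)$ from below. Dividing one bound by the other gives a bound on $K$.

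\subsection{Cyclic Products}

We use two known results. The first is due to Lin and Sturmfels [LS, Corollary 8]: there is a constant $C_n$ such that, if all principal minors of a complex $n\times n$ matrix $M$ have modulus at most $1$, then $|M_{12}M_{23}\cdots M_{n1}|\le C_n$.

The second is Finner's inequality [Fi]. Let finitely many functions $f_\alpha\ge0$ on a product of finite measure spaces be given, with $f_\alpha$ depending only on the coordinates in a set $S_\alpha$. If $w_\alpha\ge0$ and $\sum_{\alpha:\,i\in S_\alpha}w_\alpha=1$ for every coordinate $i$, then
\begin{equation}\label{finner}
\int\prod_\alpha f_\alpha^{w_\alpha}\le\prod_\alpha\Bigl(\int f_\alpha\,dx_{S_\alpha}\Bigr)^{w_\alpha}.
\end{equation}
Factors with exponent zero are always omitted.

Let $\mathcal W_n$ be the polytope of families $w_S\ge0$, indexed by the non-empty sets $S\subset\{1,\dots,n\}$, with $\sum_{S\ni i}w_S=1$ for all $i$. Let $\mathcal V_n$ be its finite set of vertices.

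\begin{lemma}\label{cycle}
For every complex $n\times n$ matrix $M$, with principal submatrices $M_S$,
\begin{equation}\label{cyc}
|M_{12}M_{23}\cdots M_{n1}|\le C_n\sum_{w\in\mathcal V_n}\prod_S|\det M_S|^{w_S}.
\end{equation}
\end{lemma}

\begin{proof}
Take numbers $r_S>|\det M_S|$. Let $u\in\bbR^n$ maximize $\sum_iu_i$ subject to $\sum_{i\in S}u_i\le-\log r_S$ for all $S$. This linear program is feasible and bounded, and duality gives
$$e^{-\sum_iu_i}=\max_{w\in\mathcal W_n}\prod_Sr_S^{w_S}=\max_{w\in\mathcal V_n}\prod_Sr_S^{w_S}.$$
The principal minors of $(e^{u_i}M_{ij})$ have modulus at most $1$. Hence $|M_{12}\cdots M_{n1}|\le C_ne^{-\sum_i u_i}$. Now let $r_S\downarrow|\det M_S|$.
\end{proof}

Integrating \eqref{cyc} by means of \eqref{finner}, we obtain

\begin{lemma}\label{integrable}
If all minors of a kernel $L$ on $W$ are integrable, then so are all cyclic products $L(x_1,x_2)L(x_2,x_3)\cdots L(x_n,x_1)$.\qed
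\end{lemma}

The next lemma transfers the extra integrability of $\rho_2$ to cycles of every length. It is here that the existence of a field is used.

\begin{lemma}\label{upper}
Suppose that $K$ defines a field and that $\rho_2\in L^p(W^2)$, $1<p<\infty$. Let $A=|K|$ on $W^2$ and $q=(2p')'>1$. For each $n\ge1$ there are non-negative $U_n\in L^1(W)$ and $V_n\in L^q(W^2)$ such that
\begin{equation}\label{UV}
A(x,y)A_n(y,x)\le U_n(x)U_n(y)V_n(x,y)\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Put $u_k(x)=\int_{W^{k-1}}\rho_k(x,\cdot)$ and $v_k(x,y)=\int_{W^{k-2}}\rho_k(x,y,\cdot)$. Clearly $u_k\in L^1(W)$. All moments of $N=\#_W$ are finite. Let $\varphi\ge0$ be a Borel function on $W^2$. Summing over the particles in $W$, and applying the Cauchy--Schwarz inequality twice and then H\"older's inequality, we get
\begin{align*}
\int\varphi\,v_k&\le\bbE\Bigl[N^{k-2}\sum_{i\ne j}\varphi(x_i,x_j)\Bigr]
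\le\bbE\Bigl[N^{k-1}\Bigl(\sum_{i\ne j}\varphi(x_i,x_j)^2\Bigr)^{1/2}\Bigr]\\
&\le\bigl(\bbE N^{2k-2}\bigr)^{1/2}\Bigl(\int\varphi^2\rho_2\Bigr)^{1/2}\le C\|\varphi\|_{2p'} .
\end{align*}
By duality, $v_k\in L^q(W^2)$ for every $k\ge2$.

The left side of \eqref{UV} is the integral over $x_3,\dots,x_{n+1}$ of the modulus of a cyclic product of length $n+1$, with $x_1=x$ and $x_2=y$. Apply \eqref{cyc}, and then \eqref{finner} in the variables $x_3,\dots,x_{n+1}$. A set $S$ contributes the $w_S$-th power of a constant, of $u_{|S|}(x)$, of $u_{|S|}(y)$ or of $v_{|S|}(x,y)$, according as $S\cap\{1,2\}$ is $\emptyset$, $\{1\}$, $\{2\}$ or $\{1,2\}$. In each of the last three groups the exponents add up to at most $1$. So we can take $U_n=1+\sum_{k=1}^{n+1}u_k$ and $V_n=C\bigl(1+\sum_{k=2}^{n+1}v_k\bigr)$.
\end{proof}

\subsection{Irreducible Classes}

Entries of a matrix that lie on no cycle do not affect its principal minors, and so cannot be estimated through them. The following lemma lets us discard such entries. Its proof adapts the construction of small sets in the theory of Markov chains ([JJ], [Nu, Chapter 2]).

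\begin{lemma}\label{classes}
Let $A\ge0$ be a kernel on $W$. There are a countable Borel partition $W=R_0\sqcup R_1\sqcup\cdots$ and, for $i\ge1$, Borel sets $R_{i,k}$ increasing to $R_i$ as $k\to\infty$, with the following properties.
\begin{enumerate}
\item[1)] For $n\ge2$, a.e.\ tuple with $A(x_1,x_2)\cdots A(x_n,x_1)>0$ has all its coordinates in a single $R_i$ with $i\ge1$.
\item[2)] On $R_{i,k}\times R_{i,k}$ the sum $A_1+\dots+A_{2k+2}$ is bounded below by a positive constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a tuple as in 1) a positive cycle. Fix a refining sequence of finite partitions that generates the Borel sets of $W$. For a cell $Z$ of positive measure and a rational $\eta>0$, put
\begin{align*}
F&=\bigl\{y:\ \mu\{z\in Z:A(y,z)>\eta\}>\tfrac23\mu(Z)\bigr\},\\
G&=\bigl\{x:\ \mu\{z\in Z:A(z,x)>\eta\}>\tfrac23\mu(Z)\bigr\}.
\end{align*}
Then $A_2\ge c=\eta^2\mu(Z)/3$ on $F\times G$. Let $f_0=\chi_F$, $g_0=\chi_G$ and, for $l\ge1$,
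$$f_l(y)=\int_FA_l(y,z)\,dz,\qquad g_l(x)=\int_GA_l(z,x)\,dz .$$
By Tonelli's theorem,
\begin{equation}\label{lower}
A_{l+2+l'}(y,x)\ge c\,f_l(y)\,g_{l'}(x).
\end{equation}
Put $F^*=\{\sup_lf_l>0\}$, $G^*=\{\sup_lg_l>0\}$ and $D=F^*\cap G^*$. The sets
$$D_k=\Bigl\{\max_{l\le k}f_l\ge1/k\Bigr\}\cap\Bigl\{\max_{l\le k}g_l\ge1/k\Bigr\}$$
increase to $D$. By \eqref{lower} they have property 2).

If $y\notin F^*$, then $\int A(y,z)f_l(z)\,dz=0$ for all $l$, so $A(y,z)=0$ for a.e.\ $z\in F^*$. Consequently a.e.\ positive cycle lies either entirely in $F^*$ or entirely outside it. The same holds for $G^*$, and hence for $D$. It holds simultaneously for the countably many pairs $(Z,\eta)$.

We claim that a.e.\ positive cycle lies in one of the sets $D$. Let $Z_j(z)$ be the cell of the $j$-th partition containing $z$, and fix $y$ and $\eta$. By the martingale convergence theorem, for a.e.\ $z$ with $A(y,z)>\eta$ the point $y$ belongs to the set $F$ built from $(Z_j(z),\eta)$ for all large $j$. The analogous statement holds for $G$. Take $\eta<\min\{A(x_n,x_1),A(x_1,x_2)\}$ and $Z=Z_j(x_1)$ with $j$ large. By Fubini's theorem, for a.e.\ positive cycle we then have $x_n\in F$ and $x_2\in G$. So the whole cycle lies in $F^*\cap G^*$, as claimed.

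Enumerate the sets $D$ as $D^{(1)},D^{(2)},\dots$. Put $R_i=D^{(i)}\setminus\bigcup_{j<i}D^{(j)}$ and $R_{i,k}=R_i\cap D^{(i)}_k$, and let $R_0$ be the rest of $W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
We may assume $p<\infty$. We shall remove finitely many sets of arbitrarily small measure from $W$. After a first removal, $K(x,x)$ is bounded on $W$.

In case (i) put $H=K$, $q=p$ and $W'=W$.

In case (ii) we now have $\rho_2\in L^p(W^2)$. Apply Lemmas \ref{upper} and \ref{classes} to $A=|K|$. Let $H(x,y)=K(x,y)$ if $x=y$ or if $x,y$ belong to the same $R_i$ with $i\ge1$. Let $H(x,y)=0$ otherwise. By property 1), the cyclic products of $H$ and $K$ agree a.e. Each term of a determinant is a signed product of cyclic products, so $H$ is equivalent to $K$ on $W$.

Choose $k$ so large that $R_0\cup R_{1,k}\cup\dots\cup R_{k,k}$ misses only a small part of $W$. Remove a further small set so that $U_1,\dots,U_{2k+2}$ are bounded on the remainder $W'$. For $1\le i\le k$ and a.e.\ $x,y\in W'\cap R_i$, property 2) and \eqref{UV} give
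$$|H(x,y)|\le C\sum_{n\le2k+2}A(x,y)A_n(y,x)\le C\sum_{n\le2k+2}V_n(x,y).$$
On the rest of $W'\times W'$ the kernel $H$ is bounded.

Thus in both cases $H\in L^q(W'\times W')$. The function
$$x\mapsto\int_{W'}\bigl(|H(x,y)|^q+|H(y,x)|^q\bigr)\,dy$$
is therefore finite a.e. Take for $B$ the subset of $W'$ where it does not exceed a large constant.
\end{proof}

\section{Fredholm Series, Existence and Uniqueness}

Let $B$ be a tame set with model $H$, and suppose that the minors are integrable on $B$. For $s\in B^n$, $n\ge0$, consider the series
\begin{equation}
\Delta_s(z)=\sum_{k\ge0}\frac{z^k}{k!}\int_{B^k}\rho_{n+k}(s,y)\,dy .
\end{equation}
When $q<2$, a Palm kernel need not act on $L^2(B)$. We therefore work in a weighted space depending on $s$. The facts about trace ideals used below can be found in [Si].

\begin{lemma}\label{fredholm}
For $n=0$, and for a.e.\ $s\in B^n$ with $\rho_n(s)\ne0$ when $n\ge1$, the function $\Delta_s$ is entire. Its zeros are exactly the points $-1/\lambda$, where $\lambda$ runs over the eigenvalues of $H^s$.
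\end{lemma}

\begin{proof}
Let $A=|H|$ on $B^2$, and let $A^t$ be its transpose. By \eqref{tame}, the functions $A1$ and $A^t1$ are bounded, and $A$ is a bounded operator $L^1\to L^q$ and $L^{q'}\to L^\infty$. By the Riesz--Thorin theorem it maps $L^r$ to $L^{\tilde r}$ for $1\le r\le q'$, where $1/\tilde r=1/r-1/q'$. Since $\mu(B)<\infty$, some power of $A$ maps $L^1$ to $L^{q'}$. The columns of $A$ are bounded in $L^1$ and its rows in $L^q$. Hence $\sup_{x,y}A_m(x,y)<\infty$ for some $m$.

For $s=(x_1,\dots,x_n)$ define the integrable functions
$$a(x)=1+\sum_{i=1}^n\sum_{k=1}^mA_k(x,x_i),\qquad b(x)=1+\sum_{i=1}^n\sum_{k=1}^mA_k(x_i,x).$$
As $A_{m+1}$ is bounded,
\begin{equation}\label{super}
Aa\le Ca,\qquad A^tb\le Cb .
\end{equation}
For a.e.\ $s$ all the numbers $A_k(x_i,x_j)$ are finite. For $i\ne j$ this holds because $A_k\in L^1(B^2)$, and for $i=j$ it follows from Lemma \ref{integrable}. For such $s$ we have $\int ab<\infty$.

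Let $\mathcal H=L^2(B,(b/a)\,dx)$. The operator $A$ is bounded on $\mathcal H$, because by the Cauchy--Schwarz inequality and \eqref{super},
$$\int\frac ba\,(A|f|)^2\le\int\frac ba\,(Aa)\,A\Bigl(\frac{|f|^2}a\Bigr)\le C\int\frac ba\,|f|^2 .$$
A kernel bounded in modulus by $a(x)b(y)$ is Hilbert--Schmidt on $\mathcal H$, with Hilbert--Schmidt norm at most $\int ab$. Now
$$|H^s(x,y)|\le A(x,y)+Ca(x)b(y).$$
The $m$-th iterate of the right side is at most $Ca(x)b(y)$, by \eqref{super}, the finiteness of $\int ab$ and the boundedness of $A_m$. So $H^s$ defines a bounded operator $T$ on $\mathcal H$, and $T^m$ is Hilbert--Schmidt.

It follows that $T^k$ is trace class for $k\ge2m$. The non-zero spectrum of $T$ thus consists of eigenvalues $\lambda_j$ of finite algebraic multiplicity, and $\sum_j|\lambda_j|^{2m}<\infty$ when they are listed with multiplicity. Lidskii's theorem gives
\begin{equation}\label{traces}
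t_k:=\int_{B^k}H^s(y_1,y_2)\cdots H^s(y_k,y_1)\,dy=\sum_j\lambda_j^k\qquad(k\ge2m).
\end{equation}

The $\lambda_j$ are the eigenvalues in the sense of Definition \ref{palm}. Indeed, every $f\in\mathcal H$ satisfies $\int|f|b<\infty$. Conversely, an eigenfunction as in Definition \ref{palm} satisfies $|f|\le CA|f|+Ca$. Iterating this $m$ times gives $|f|\le Ca$, so $f\in\mathcal H$.

By the Schur complement formula, for a.e.\ $s$ with $\rho_n(s)\neq0$ the minors of $H^s$ are a.e.\ equal to $\rho_{n+k}(s,y)/\rho_n(s)$. By Fubini's theorem they are integrable in $y$ for a.e.\ such $s$. So by Lemma \ref{integrable} the integrals $t_k$ converge absolutely for all $k\ge1$. Decomposing permutations into cycles, we get the identity of formal power series
$$\Delta_s(z)=\rho_n(s)\exp\Bigl(-\sum_{k\ge1}\frac{(-z)^kt_k}k\Bigr).$$
By \eqref{traces} this is the Taylor series of
$$\rho_n(s)\exp\Bigl(-\sum_{k<2m}\frac{(-z)^kt_k}k\Bigr)\prod_j\Bigl[(1+z\lambda_j)\exp\sum_{k<2m}\frac{(-z\lambda_j)^k}k\Bigr].$$
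The Weierstrass product converges on $\bbC$ and has the stated zeros.
\end{proof}

\begin{lemma}\label{onB}
Let $K$ satisfy a), and let $B$ be tame with model $H$. There is at most one field on $B$ with correlation functions $\rho_n$, and for it $\bbE z^{\#_B}<\infty$ for all $z>0$. Such a field exists if and only if, for all $n\ge0$ and a.e.\ $s\in B^n$ with $\rho_n(s)>0$, the kernel $H^s$ has no eigenvalue in $(1,\infty)$.
\end{lemma}

\begin{proof}
The function $\Delta_\emptyset$ is entire by Lemma \ref{fredholm}. Since the minors are non-negative, $\int_{B^n}\Delta_s(r)\,ds=\Delta^{(n)}_\emptyset(r)<\infty$ for $r>0$. So $\Delta_s$ is entire for a.e.\ $s$, whether or not $\rho_n(s)=0$. Put $j_n(s)=\Delta_s(-1)$. Rearranging absolutely convergent series gives, for a.e.\ $s$ and all $z$,
\begin{equation}\label{janossy}
\sum_{k\ge0}\frac{z^k}{k!}\int_{B^k}j_{n+k}(s,y)\,dy=\Delta_s(z-1).
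\end{equation}

Suppose that a field exists, and let $N=\#_B$. Then $\bbE(1+r)^N=\Delta_\emptyset(r)<\infty$ for all $r>0$. For $N\ge n$ we have $\chi_{\{N=n\}}=\sum_k(-1)^k\binom{N-n}k$. By dominated convergence, for bounded Borel $f$,
$$\bbE\Bigl[\chi_{\{N=n\}}\sum_{i_1,\dots,i_n\ {\rm distinct}}f(x_{i_1},\dots,x_{i_n})\Bigr]=\int_{B^n}f\,j_n .$$
Thus the $j_n$ are the Janossy densities of the field. They determine it, and they are non-negative. The left side of \eqref{janossy} is then a power series with non-negative coefficients, equal to $\rho_n(s)$ at $z=1$. If $\rho_n(s)>0$, it is positive for all $z>0$. So $\Delta_s$ has no zero in $(-1,0)$, which by Lemma \ref{fredholm} is the eigenvalue condition.

Conversely, assume the eigenvalue condition. For a.e.\ $s$ with $\rho_n(s)>0$, the function $\Delta_s$ is real on $\bbR$, positive at $0$, and has no zero in $(-1,0)$. Hence $j_n(s)\ge0$. For a.e.\ $s$ with $\rho_n(s)=0$, condition a) and induction on $k$ give $\rho_{n+k}(s,\cdot)=0$ a.e., so $j_n(s)=0$. Now put $z=1$ in \eqref{janossy}. The case $n=0$ shows that the measures $\frac1{n!}j_n(s)\,ds$ define a probability measure on the finite configurations in $B$. The cases $n\ge1$ show that its correlation functions are the $\rho_n$.
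\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $K$ defines a field. The $\rho_n$ are then locally integrable and a.e.\ non-negative. Almost surely no $n$-tuple of distinct particles falls in $\{\rho_n=0\}$, so $\rho_{n+1}=0$ a.e.\ on $\{\rho_n=0\}\times E$. This proves a).

By Theorem \ref{local} there are tame sets $T_k\subset W_k$ with $\mu(W_k\setminus T_k)<2^{-k}$. Borel subsets of tame sets are tame, so the sets $B_k=\bigcap_{j\ge k}T_j$ are tame. They form an exhaustion by the Borel--Cantelli lemma. Lemma \ref{onB} now gives b), as well as the last assertion of the theorem.

Conversely, assume a) and b). Lemma \ref{onB} provides a field on each $B_k$, and by uniqueness these fields are consistent under restriction. The finite configurations in $B_k$ form a standard Borel space. Kolmogorov's theorem therefore gives a random configuration in $\bigcup_kB_k$ with these restrictions. By monotone convergence its correlation functions are the $\rho_n$. It is a.s.\ locally finite in $E$ because $\rho_1$ is locally integrable.

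Finally, any field with the correlation functions $\rho_n$ has a.s.\ no particle outside $\bigcup_kB_k$. Its restriction to each $B_k$ is determined by Lemma \ref{onB}. Hence the field is unique.
\end{proof}

The Fredholm series may diverge on a given bounded set, but the exhaustion provides a way to sum it. It also restores the method of moments.

\begin{corollary}
Let $K$ satisfy the Integrability Condition and define a field $P$. Let $\{B_k\}$ be an exhaustion by tame sets.
\begin{enumerate}
\item[a)] For bounded Borel $B$ and $|z|\le1$,
$$\bbE z^{\#_B}=\lim_{k\to\infty}\sum_{n\ge0}\frac{(z-1)^n}{n!}\int_{(B\cap B_k)^n}\rho_n .$$
\item[b)] Let $P_j$ be any fields whose correlation functions satisfy $\int_D\rho^{(j)}_n\to\int_D\rho_n$ for every $n$ and every product $D$ of $n$ bounded Borel sets. Then for bounded Borel $D_1,\dots,D_l$ the law of $(\#_{D_1},\dots,\#_{D_l})$ under $P_j$ converges to its law under $P$.
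\end{enumerate}
\end{corollary}

\begin{proof}
The series in a) equals $\bbE z^{\#_{B\cap B_k}}$, and $\#_{B\cap B_k}\to\#_B$ a.s. In b), the joint moments of the $\#_{D_i\cap B_k}$ converge. The limiting law has exponential moments, so these variables converge in law. The upper limit in $j$ of the $P_j$-probability of a particle in $\bigcup_iD_i\setminus B_k$ is at most the integral of $\rho_1$ over that set. This integral tends to zero as $k\to\infty$.
\end{proof}

\section{Examples}

Finite sets carry the counting measure, and intervals the Lebesgue measure. If $Q$ is a strictly upper triangular $k\times k$ matrix and $c$ is a number, then
\begin{equation}\label{chain}
\det(c-Q_{ij})_{1\le i,j\le k}=c\,Q_{12}Q_{23}\cdots Q_{k-1,k}.
\end{equation}
To see this, subtract the last row from the others and expand along the first column. This is the identity behind Borodin's theorem that loop-free Markov chains are determinantal [Bo]. The building blocks in \S4.2 and \S4.3 come from such chains.

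\subsection{The Role of the Palm Kernels}

On a two-point set let $K=\begin{pmatrix}1/2&1\\-1&1/2\end{pmatrix}$. Its principal minors are positive, and no principal submatrix has an eigenvalue in $(1,\infty)$. Yet $K$ defines no field, since $\det K=5/4>1$. The Palm kernel at either point has the eigenvalue $5/2$. So, unlike in the Hermitian case, condition b) cannot be restricted to $n=0$.

\subsection{A Field Violating Lenard's Condition on Every Interval}

Enumerate the rational subintervals of $[0,1]$ as $I_1,I_2,\dots$. Choose disjoint nowhere dense compact sets $F_r\subset I_r$ of positive measure. Split $F_r$ into sets $F_{r,n,i}$, $n\ge1$, $1\le i\le n$, of measure $\gamma_{r,n}=c_rn^{-3}$, and put $\theta_{r,n}=\exp(-\gamma_{r,n}^{-1/9})$. Independently for each pair $(r,n)$, with probability $\theta_{r,n}$, place one uniformly distributed particle in each of the $n$ sets $F_{r,n,i}$.

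By \eqref{chain} this field is determinantal, with
$$K(x,y)=\gamma_{r,n}^{-1}\bigl(\theta_{r,n}-\chi_{\{i<j\}}\bigr)\qquad\text{for }x\in F_{r,n,i},\ y\in F_{r,n,j},$$
and $K=0$ elsewhere. Each $\rho_k$ is bounded, because $\sup_{r,n}\theta_{r,n}\gamma_{r,n}^{-l}<\infty$ for every $l$. By Corollary \ref{unique} the field is determined by its correlation functions.

On the other hand, taking $n=k^3$, we find
$$\frac1{k!}\int_{I_r^k}\rho_k\ge\binom nk\theta_{r,n}\ge k^{2k}\exp\bigl(-c_r^{-1/9}k\bigr).$$
So on every interval the series \eqref{lenard} converges, and the Fredholm series has zero radius of convergence. In particular, on no interval is $K$ equivalent to a Hilbert--Schmidt kernel.

\subsection{A Branching Field with No Tame Set of Positive Measure}

In \S4.2 the large clusters occupy a set of small measure, which can be removed. To prove Theorem \ref{sharp} we spread them over the whole space. Let $J$ be the $n\times n$ matrix of ones.

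\begin{lemma}\label{gadget}
Given $n\ge2$ and $\eta>0$, there are $\delta,\epsilon_0\in(0,1)$ such that for $0<\epsilon\le\epsilon_0$ the matrix $M_{ij}=\frac12\delta^{j-i}(\epsilon-\chi_{\{i<j\}})$ has the following properties.
\begin{enumerate}
\item[1)] $M$ defines this field on $\{1,\dots,n\}$: with probability $\epsilon$ the sites are occupied independently with probability $1/2$ each, and otherwise all are empty.
\item[2)] $M+J/n$ defines a field within total variation distance $\eta$ of a single uniformly placed particle.
\item[3)] $\sum_{i,j}|M_{ij}|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The factors $\delta^{j-i}$ do not change principal minors. By \eqref{chain} the principal minors of $M$ of order $k$ equal $2^{-k}\epsilon$, which is 1).

Now let $\epsilon=0$ and $0<\delta<1$. Consider the Markov chain that starts at $i$ with probability $\frac1n\bigl(1-\sum_{l=1}^{i-1}(\delta/2)^l\bigr)$ and jumps from $i$ to $i+l\le n$ with probability $(\delta/2)^l$. With the remaining probabilities it does not start, or it stops. It visits each site with probability $1/n$. From $i$ it reaches $i+l$ with probability $2^{l-1}(\delta/2)^l=\delta^l/2$. By \eqref{chain} its trajectory is the field defined by $M+J/n$.

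As $\delta\to0$, this field tends to a single uniform particle and $M\to0$. Fix $\delta$ so that 2) and 3) hold at $\epsilon=0$ with $\eta/2$ in place of $\eta$. Every subset of $\{1,\dots,n\}$, including the empty one, is the trajectory with positive probability. By inclusion--exclusion, the weights that $M+J/n$ assigns to subsets are real polynomials in $\epsilon$ with sum $1$. They remain positive for small $\epsilon$, and 2) and 3) follow by continuity.
\end{proof}

\begin{lemma}\label{branch}
Let $M$ be as in Lemma \ref{gadget}, and let a matrix $L$ define a random subset $Y$ of a finite set $I$. Then $L\otimes J/n+\id\otimes M$ defines the following field on $I\times\{1,\dots,n\}$. Given $Y$, the fibres are independent, with kernel $M+J/n$ over $c\in Y$ and kernel $M$ over $c\notin Y$.
\end{lemma}

\begin{proof}
Let $g=\bigoplus_{c\in I}g_c$ be a small diagonal matrix. Put $h_c=\frac1n{\bf 1}^t(\id+g_cM)^{-1}g_c{\bf 1}$, where ${\bf 1}$ is the vector of ones. Sylvester's determinant identity gives
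$$\det\bigl(\id+g_c(M+J/n)\bigr)=(1+h_c)\det(\id+g_cM)$$
and
$$\det\bigl(\id+g(L\otimes J/n+\id\otimes M)\bigr)=\det\bigl(\id+{\rm diag}(h)L\bigr)\prod_{c\in I}\det(\id+g_cM).$$
Since $\det(\id+{\rm diag}(h)L)=\bbE\prod_{c\in Y}(1+h_c)$, the last expression is the generating function of the field described.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We construct kernels $K_j$ and coupled random configurations $\xi_j$ with these kernels. We start from $K_0=0$, $\xi_0=\emptyset$, $\ell_0=1$ and $\theta_0=1$. At stage $j$ the interval $[0,1)$ is divided into $\ell_j$ equal cells, and $K_j$ is constant on products of cells. So $\xi_j$ has at most one particle in each cell. Given the occupied cells, the positions in them are independent and uniform. This description stays valid if the cells are subdivided equally.

To pass from $j-1$ to $j$, take a large integer $n=n_j\ge2$ and put $\theta_j=e^{-\sqrt n}$. Apply Lemma \ref{gadget} with $\eta=\theta_j$. Subdivide the cells until their number $m$ satisfies $\epsilon:=\theta_j/m\le\epsilon_0$. Split each of the $m$ cells into $n$ equal parts, so that $\ell_j=mn$. Put
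$$K_j(x,y)=K_{j-1}(x,y)+mn\,M_{ii'}$$
if $x,y$ lie in the parts $i,i'$ of one cell, and $K_j(x,y)=K_{j-1}(x,y)$ otherwise.

By Lemmas \ref{gadget} and \ref{branch}, $K_j$ defines a field $\xi_j$, which can be coupled to $\xi_{j-1}$ as follows. Each occupied cell is left unchanged with probability at least $1-\theta_j$. Each empty cell is independently \emph{activated} with probability $\epsilon$, and then each of its parts independently receives a particle with probability $1/2$.

Let $\Omega_j=\{\xi_j\ne\xi_{j-1}\}$. Since $|\xi_{j-1}|\le\ell_{j-1}$, we have $P(\Omega_j)\le(\ell_{j-1}+1)\theta_j$. Also $|\xi_j|\le n(\ell_{j-1}+\nu)$, where $\nu$ is the number of activated cells. The moments of $\nu$ do not exceed those of a Poisson variable of mean $1$. The Cauchy--Schwarz inequality gives
$$\bbE\bigl[(1+|\xi_j|+|\xi_{j-1}|)^j\chi_{\Omega_j}\bigr]\le C(j,\ell_{j-1})\,n^je^{-\sqrt n/2}.$$
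We choose $n_j$ so large that $\theta_j\le\theta_{j-1}/2$ and
\begin{equation}\label{choice}
\bbE\bigl[(1+|\xi_j|+|\xi_{j-1}|)^j\chi_{\Omega_j}\bigr]\le2^{-j-1}\theta_{j-1}.
\end{equation}

By \eqref{choice}, $\xi_j$ is a.s.\ eventually equal to a finite configuration $\xi$. For each $k$, the same bound shows that $\sup_j|\xi_j|^k$ is integrable and that the $k$-point functions of $\xi_j$ converge in $L^1$. Their limit is therefore the $k$-point function of $\xi$.

For $x\ne y$ the sequence $K_j(x,y)$ is eventually constant. The sequence $K_j(x,x)=\bbE|\xi_j|$ is increasing and bounded. So $K_j$ converges pointwise to a kernel $K$, and $K$ defines the law of $\xi$. Property 3) gives $\|K_j-K_{j-1}\|_{L^1}\le\theta_j$, so $K$ is integrable. So is $K(x,y)K(y,x)=\rho_1(x)\rho_1(y)-\rho_2(x,y)$.

Let $B$ have measure $\beta>0$. Among the $m$ cells used at step $j$, at least $\beta m/2$ meet $B$ in a fraction at least $\beta/2$ of their length. If such a cell is activated, the number of its particles in $B$ is a sum of independent Bernoulli variables with mean at least $\beta n_j/4$. For large $j$, Chebyshev's inequality shows that this number is at least $\beta n_j/8$ with probability at least $1/2$. By \eqref{choice}, $P(\xi_{j-1}=\emptyset)\ge1/2$ and $P(\xi\ne\xi_j)\le2^{-j}\theta_j$. Hence, for large $j$,
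$$P\bigl(\#_B(\xi)\ge\beta n_j/8\bigr)\ge\tfrac12\bigl(1-e^{-\beta\theta_j/4}\bigr)-2^{-j}\theta_j\ge\frac\beta{32}\,e^{-\sqrt{n_j}} .$$
It follows that $\bbE z^{\#_B}=\infty$ for every $z>1$. By Lemma \ref{onB}, the set $B$ is not tame.
\end{proof}

\begin{thebibliography}{Mau}
\bibitem[Bo]{Bo} A. Borodin, Loop-free Markov chains as determinantal point processes, {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 44} (2008), 19--28.
\bibitem[Fi]{Fi} H. Finner, A generalization of H\"older's inequality and some probability inequalities, {\it Ann. Probab.} {\bf 20} (1992), 1893--1901.
\bibitem[JJ]{JJ} N. Jain and B. Jamison, Contributions to Doeblin's theory of Markov processes, {\it Z. Wahrsch. Verw. Gebiete} {\bf 8} (1967), 19--40.
\bibitem[Le]{Le} A. Lenard, Correlation functions and the uniqueness of the state in classical statistical mechanics, {\it Commun. Math. Phys.} {\bf 30} (1973), 35--44.
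\bibitem[LS]{LS} S. Lin and B. Sturmfels, Polynomial relations among principal minors of a $4\times4$-matrix, {\it J. Algebra} {\bf 322} (2009), 4121--4131; arXiv:0812.0601.
\bibitem[Ly]{Ly} E. Lytvynov, Determinantal point processes with $J$-Hermitian correlation kernels, {\it Ann. Probab.} {\bf 41} (2013), 2513--2543.
\bibitem[Ma]{Ma} O. Macchi, The coincidence approach to stochastic point processes, {\it Adv. Appl. Probab.} {\bf 7} (1975), 83--122.
\bibitem[Mau]{Mau} F. Maunoury, Necessary and sufficient conditions for the existence of $\alpha$-determinantal processes, arXiv:1510.03975.
\bibitem[Nu]{Nu} E. Nummelin, {\it General Irreducible Markov Chains and Non-Negative Operators}, Cambridge University Press, 1984.
\bibitem[Po]{Po} A. Poinas, On determinantal point processes with nonsymmetric kernels, arXiv:2406.03360.
\bibitem[ST]{ST} T. Shirai and Y. Takahashi, Random point fields associated with certain Fredholm determinants I: fermion, Poisson and boson point processes, {\it J. Funct. Anal.} {\bf 205} (2003), 414--463.
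\bibitem[Si]{Si} B. Simon, {\it Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, 2005.
\bibitem[So]{So} A. Soshnikov, Determinantal random point fields, {\it Russian Math. Surveys} {\bf 55} (2000), 923--975; arXiv:math/0002099.
\end{thebibliography}

\end{document}
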